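# Commuting operators without a common uniformly convex Bregman function: an example and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial hybrid theorem of Ali, Hamza and Harbau concerns two uniformly Lipschitzian maps that are Bregman quasi asymptotically nonexpansive for one function $f$, which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. We construct two commuting linear operators on a Hilbert space for which no such $f$ exists, although each is nonexpansive for an equivalent Hilbert norm. No equivalent uniformly convex norm makes both nonexpansive. Such pairs exist with $\|S_i^{n+1}-S_i^n\|\le\omega_n/n$ for any prescribed positive sequence $\omega_n\to\infty$. This rate is sharp: finitely many commuting power bounded operators on a superreflexive space with $\|S_i^{n+1}-S_i^n\|=O(1/n)$ always have a common function and a common norm of these kinds. Without any rate, local uniform convexity can still be achieved in separable reflexive spaces.

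*2020 Mathematics Subject Classification:* 47H09, 46B03, 47A13, 47J25.

*Keywords and phrases:* Bregman quasi asymptotically nonexpansive mapping; commuting operators; uniformly convex renorming; Ritt operator.

## 1. Introduction

Throughout, $E$ is a real reflexive Banach space, $B$ is the closed unit ball of the space under discussion, and *operator* means bounded linear operator. A differentiable convex function $f:E\to\mathbb R$ has the Bregman distance
$$D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$
A map $S$ with a fixed point is called

– *uniformly Lipschitzian* if its iterates have a common Lipschitz constant; an operator with this property is *power bounded*;

– *Bregman quasi asymptotically nonexpansive* for $f$ if there are $k_n\to1$ with $D_f(p,S^nx)\le k_nD_f(p,x)$ for all $x$ and all $p\in Fix(S)$;

– *Bregman quasi nonexpansive* for $f$ if one can take $k_n=1$;

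– a *Ritt operator* if it is a power bounded operator and $\sup_n n\|S^{n+1}-S^n\|<\infty$.

Ali, Hamza and Harbau [1, Theorem 3.1] studied an inertial hybrid algorithm for a variational inequality and two uniformly Lipschitzian maps $S_1,S_2$. Both maps must be Bregman quasi asymptotically nonexpansive for the same $f$, taken from a class that we call *admissible* (Definition 2.1). This hypothesis is used to keep the solutions inside the sets onto which the algorithm projects.

We ask how much the freedom to choose $f$ can achieve. If $S_1$ and $S_2$ commute, and each satisfies the hypothesis for a function of its own, does some function serve both? For commuting power bounded operators the equivalent norm $\sup_{j,k\ge0}\|S_1^jS_2^kx\|$ makes both nonexpansive. The difficulty is to obtain convexity and smoothness as well.

In 1964, Foguel [9] found a power bounded operator on a Hilbert space that is nonexpansive for no equivalent Hilbert norm. Pisier [16] found two commuting operators that have such norms separately but not jointly. These statements concern Hilbert norms only.

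Several positive results are known. Bader et al. [6] obtained invariant uniformly convex norms for bounded groups of operators on superreflexive spaces. Guirao and Hájek [10] obtained uniformly convex norms making a given basis of such a space monotone. Arhancet, Fackler and Le Merdy [2] showed that a Ritt operator with a bounded $H^\infty$ calculus on a uniformly convex space is nonexpansive for an equivalent uniformly convex norm. Arrigoni and Le Merdy [3] showed that commuting Ritt operators on a Hilbert space that are separately similar to contractions are jointly so.

We answer the question negatively, with two commuting operators on a Hilbert space (Theorem 3.1). Such a pair can miss the Ritt condition by an arbitrarily slowly growing factor (Theorem 3.2). For finitely many commuting Ritt operators on a superreflexive space the answer is positive, with no assumption on functional calculus (Theorem 3.3). Finally, in separable reflexive spaces the obstruction disappears if only local uniform convexity and Fréchet differentiability are required (Theorem 3.4).

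## 2. Preliminaries

**Definition 2.1.** A function $f:E\to\mathbb R$ is *admissible* if, as in [1, Theorem 3.1], it is Legendre and strongly coercive, and on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex. The last condition means that $D_f(x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$ for bounded sequences.

For a convex function $g$ put
$$\Delta[g](x,y)=g(x)+g(y)-2g\left(\tfrac{x+y}2\right)\ge0 .$$
Let $\mathcal U$ be the class of convex functions $g\ge0$ that are bounded on bounded sets and for which $\Delta[g](x_n,y_n)\to0$ implies $\|x_n-y_n\|\to0$ for bounded sequences. These functions are Lipschitz on bounded sets.

If $f$ is convex and differentiable and $z=(x+y)/2$, then
$$D_f(x,z)+D_f(y,z)=\Delta[f](x,y)\le D_f(x,y).\tag{1}$$
For a seminorm $p$ we have $\Delta[p^2](x,y)\ge\frac12(p(x)-p(y))^2$. Hence
$$\Delta[p^2](x,y_n)\to0\quad\Longrightarrow\quad p(y_n)\to p(x),\quad p\left(\tfrac{x+y_n}2\right)\to p(x).\tag{2}$$

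**Remark 2.2.** We use the following standard facts. See [7] for the renorming theory in (i)–(iii).

(i) An equivalent norm $p$ is uniformly convex if and only if $p^2\in\mathcal U$. It is locally uniformly convex if and only if $\Delta[p^2](x,y_n)\to0$ always implies $y_n\to x$.

(ii) If the dual norm is uniformly convex, the norm is uniformly smooth. If the dual norm is locally uniformly convex, the norm is Fréchet differentiable away from $0$. The square of a uniformly convex and uniformly smooth norm is admissible.

(iii) $E$ is superreflexive if and only if it has an equivalent uniformly convex norm. In that case $E^*$ is superreflexive too.

(iv) A weakly compact convex set $K$ is the closed convex hull of its strongly exposed points (Lindenstrauss and Troyanski, see [18]). Here $y\in K$ is strongly exposed by $\xi\in E^*$ if $\xi$ attains its maximum over $K$ at $y$ and every maximizing sequence converges to $y$ in norm.

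(v) The Cesàro means of a power bounded operator $S$ on $E$ converge strongly to a projection $P$ onto $Fix(S)$, and $PS=P$ (see [12]).

**Lemma 2.3.** *Let $f$ be admissible, let $g=D_f(\cdot,0)$ and $\Phi=D_f(0,\cdot)$, and let $S$ be a power bounded operator. Then $g\in\mathcal U$, and:*

*(a) if $\limsup_n\Phi(S^nx)\le\Phi(x)$ for every $x\in B$, the same holds for $g$;*

*(b) if $\limsup_n\sup_{x\in B}\big(\Phi(S^nx)-\Phi(x)\big)\le0$, the same holds for $g$.*

*Both assumptions hold if $S$ is Bregman quasi asymptotically nonexpansive for $f$.*

*Proof.* Since $g-f$ is affine, (1) gives $g\in\mathcal U$. The function $\Phi(x)=\langle x,\nabla g(x)\rangle-g(x)$ is bounded on bounded sets, which proves the last assertion.

We have $\frac{d}{dt}\big(g(tx)/t\big)=\Phi(tx)/t^2$. Since $g\ge0$ and $S$ is linear, for $0<\tau<1$ this gives
$$g(S^nx)-g(x)\le\frac{g(\tau S^nx)}{\tau}+\int_\tau^1\big(\Phi(S^n(tx))-\Phi(tx)\big)\frac{dt}{t^2}.$$
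The first term tends to $0$ with $\tau$, uniformly in $n$ and $x\in B$, because $g(0)=0$ and $g$ has Fréchet derivative $0$ at $0$. Let $n\to\infty$, using Fatou's lemma in case (a), and then let $\tau\to0$. □

The next lemma is a version of Asplund's averaging theorem [4], proved by the category method of [8].

**Lemma 2.4.** *Let $\mathcal S$ be a family of operators on $E$. Suppose that its members are nonexpansive for some equivalent uniformly convex norm on $E$, and that their adjoints are nonexpansive for some equivalent uniformly convex norm on $E^*$. Then they are nonexpansive for an equivalent norm that is uniformly convex together with its dual norm. The same holds with "locally uniformly convex" throughout.*

*Proof.* Let $\mathcal N$ be the set of equivalent norms for which all members of $\mathcal S$ are nonexpansive. It is complete in the metric $\sup_{x\ne0}|\log(p(x)/q(x))|$. Let $r\in\mathcal N$ have the convexity property in question. The sets
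$$O_k=\Big\{p\in\mathcal N:\ \sup_B|p^2-q^2-r^2/j|<j^{-2}\text{ for some }q\in\mathcal N,\ j\ge k\Big\}$$
are open and dense. If $p\in\bigcap_kO_k$, then $\Delta[r^2]\le j\Delta[p^2]+4/j$ on $B\times B$ for arbitrarily large $j$. So $p$ has the same convexity property as $r$.

By reflexivity, passing to dual norms maps $\mathcal N$ isometrically onto the corresponding set for the adjoints. The argument applies there too, and the two residual sets intersect. □

**Lemma 2.5.** *Let $S_1,\dots,S_m$ be commuting operators that are nonexpansive for an equivalent Fréchet differentiable norm $|\cdot|$. Then they are Bregman quasi nonexpansive for the square $f$ of an equivalent Fréchet differentiable norm. The new norm inherits uniform convexity, local uniform convexity and uniform smoothness from $|\cdot|$.*

*Proof.* The projections $P_i$ of Remark 2.2(v) commute with each other and with every $S_j$. For $J\subset\{1,\dots,m\}$ put
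$$Q_J=\prod_{i\in J}P_i\prod_{i\notin J}(I-P_i),\qquad f(x)=\sum_J|Q_Jx|^2 .$$
Since $\sum_JQ_J=I$, the function $\sqrt f$ is an equivalent norm. It is the norm of a subspace of a finite $\ell_2$-sum of copies of $(E,|\cdot|)$, so it inherits the stated properties.

Let $\phi$ be the Bregman distance of $|\cdot|^2$. Then $D_f(p,x)=\sum_J\phi(Q_Jp,Q_Jx)$. Take $p\in Fix(S_i)$. If $i\in J$, then $Q_JS_ix=Q_Jx$. If $i\notin J$, then $Q_Jp=0$ and
$$\phi(0,Q_JS_ix)=|S_iQ_Jx|^2\le|Q_Jx|^2=\phi(0,Q_Jx).$$
Summing over $J$ gives $D_f(p,S_ix)\le D_f(p,x)$. □

## 3. Main results

**Theorem 3.1.** *Let $\varepsilon>0$ and $\kappa=\sqrt{1+\varepsilon^2}$. There are commuting operators $S_1,S_2$ on a separable Hilbert space $H$ such that:*

*(a) $\|S_1^jS_2^k\|\le\kappa$ for all $j,k\ge0$;*

*(b) each $S_i$ is nonexpansive for a Hilbert norm $|\cdot|_i$ with $(1+\varepsilon)^{-1}\|x\|\le|x|_i\le(1+\varepsilon)\|x\|$;*

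*(c) for every $g\in\mathcal U$ there are $x\in B$ and $i\in\{1,2\}$ with $\limsup_ng(S_i^nx)>g(x)$.*

*Consequently, for every admissible $f$ there are $x\in B$ and $i$ with*
$$\limsup_{n\to\infty}D_f(0,S_i^nx)>D_f(0,x).$$
*In particular, no admissible function makes both operators Bregman quasi asymptotically nonexpansive, and no equivalent uniformly convex norm makes both nonexpansive.*

*Proof.* **Step 1.** We define the operators. For $n\ge1$ let $H_n=\mathbb R\times\mathbb R^n$ with
$$\|(a;t_1,\dots,t_n)\|^2=a^2+\frac1n\sum_{l=1}^nt_l^2,$$
and let $H$ be the orthogonal sum of the $H_n$. Define $S_1,S_2:H_n\to H_{n+1}$ by
$$S_1(a;t_1,\dots,t_n)=(a;t_1,\dots,t_n,\varepsilon a),\qquad S_2(a;t_1,\dots,t_n)=(a;-\varepsilon a,t_1,\dots,t_n).$$
They add entries at opposite ends of the list, so they commute. Moreover,
$$\|S_1^jS_2^k(a;t)\|^2=a^2+\frac{\sum_lt_l^2+(j+k)\varepsilon^2a^2}{n+j+k}\le\kappa^2\|(a;t)\|^2 .$$
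Different summands have orthogonal images. Hence the operators extend to $H$ and satisfy (a).

**Step 2.** We prove (b). On $H_n$ put
$$|(a;t)|_1^2=a^2+\frac1n\sum_l(t_l-\varepsilon a)^2,\qquad |(a;t)|_2^2=a^2+\frac1n\sum_l(t_l+\varepsilon a)^2,$$
and keep the summands orthogonal. The triangle inequality gives the comparison with $\|\cdot\|$. The entry added by $S_i$ contributes zero to $|\cdot|_i$, and the factor $1/n$ decreases. So $S_i$ is nonexpansive for $|\cdot|_i$.

**Step 3.** We prove (c). Consider the orthogonal unit vectors $y_n=(1;0,\dots,0)$ and $u_n=(0;1,\dots,1)$ in $H_n$. Put $\sigma_1=1$ and $\sigma_2=-1$. Then
$$\big\|S_i^jy_n-(y_{n+j}+\sigma_i\varepsilon u_{n+j})\big\|=\varepsilon\sqrt{\frac n{n+j}}.\tag{3}$$
Let $g\in\mathcal U$. There is $\delta>0$ such that
$$g(y)+\delta\le\tfrac12\big(g(y+\varepsilon u)+g(y-\varepsilon u)\big)\qquad\text{whenever }\|y\|=\|u\|=1.\tag{4}$$
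Suppose that (c) fails for $g$. Since $g$ is Lipschitz on bounded sets, (3) gives
$$\limsup_mg(y_m\pm\varepsilon u_m)\le g(y_n)\quad\text{for every }n.$$
By (4), $\limsup_mg(y_m)+\delta\le g(y_n)$ for every $n$. This is impossible for the bounded sequence $\{g(y_n)\}$.

The remaining assertions follow from Lemma 2.3(a) and Remark 2.2(i). □

**Theorem 3.2.** *Let $\varepsilon>0$, and let $\omega_n>0$ satisfy $\omega_n\to\infty$. There are commuting operators $T_1,T_2$ on a separable Hilbert space that have properties (a) and (b) of Theorem 3.1 and also satisfy:*

*(d) $T_i$ is firmly nonexpansive for $|\cdot|_i$, the operator $I-T_i$ is compact, and*
$$\|T_i^{n+1}-T_i^n\|\le\omega_n/n\qquad(n\ge1);$$

*(e) for every $g\in\mathcal U$ there is $i$ with $\limsup_n\sup_{x\in B}\big(g(T_i^nx)-g(x)\big)>0$.*

*In particular, no admissible function makes both operators Bregman quasi asymptotically nonexpansive, and no equivalent uniformly convex norm makes both nonexpansive.*

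*Proof.* **Step 1.** We truncate the preceding example and slow it down. Let $X_M=H_1\oplus\dots\oplus H_M$. The projection $\Pi_M:H\to X_M$ is orthogonal for all three Hilbert norms, and its kernel is invariant under $S_1$ and $S_2$. Hence the operators $R_{i,M}=\Pi_MS_i|_{X_M}$ commute and satisfy (a) and (b). They are also nilpotent. For $t\ge0$ set
$$G_{i,M}(t)=e^{t(R_{i,M}-I)}=e^{-t}\sum_{j\ge0}\frac{t^j}{j!}\,\Pi_MS_i^j|_{X_M}.\tag{5}$$
On the orthogonal sum of the spaces $X_M$ define
$$T_i=\bigoplus_{M\ge1}G_{i,M}(\theta_M),$$
where the numbers $1/\theta_M\ge M+1$ are integers to be chosen.

Since (5) is an average of powers of $R_{i,M}$, properties (a) and (b) persist. The identity has weight $e^{-\theta_M}>1/2$ in this average. So $2T_i-I$ is nonexpansive for $|\cdot|_i$, that is, $T_i$ is firmly nonexpansive. Also $\|G_{i,M}(\theta)-I\|\le2\kappa^2\theta$, so $I-T_i$ is compact.

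By nilpotency, $c_M=\max_i\sup_{t\ge0}t\|G_{i,M}(t)\|$ is finite. On the block $X_M$,
$$n\|T_i^{n+1}-T_i^n\|\le2\kappa^2n\theta_M\|G_{i,M}(n\theta_M)\|\le2\kappa^2\min\{c_M,\kappa n\theta_M\}.$$
Only finitely many $n$ satisfy $\omega_n<2\kappa^2c_M$. Choose $\theta_M$ so small that $2\kappa^3n\theta_M\le\omega_n$ for these $n$. This proves (d).

**Step 2.** We find a substitute for (3). For an integer $w\ge1$ define orthogonal unit vectors
$$Y_n=w^{-1/2}\sum_{k=1}^wy_{n+k},\qquad U_n=w^{-1/2}\sum_{k=1}^wu_{n+k},$$
and put $Z_n^i=Y_n+\sigma_i\varepsilon U_n$. Orthogonality and (3) give
$$\|S_i^jY_n-Z^i_{n+j}\|\le\varepsilon\sqrt{\frac{n+w}{1+j}},\qquad\|Z^i_n-Z^i_{m}\|\le\kappa\sqrt{\frac{2|n-m|}{w}}.$$
Let $t\ge1$ be an integer and let $\nu$ be a Poisson variable with mean $t$. Then $\mathbb E(1+\nu)^{-1}\le1/t$ and $\mathbb E|\nu-t|\le\sqrt t$. By (5) and Jensen's inequality, for $M\ge n+t+w$,
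$$\|G_{i,M}(t)Y_n-Z^i_{n+t}\|\le\varepsilon\sqrt{\frac{n+w}{t}}+\kappa\sqrt{\frac{2\sqrt t}{w}}.\tag{6}$$

**Step 3.** Suppose that (e) fails for some $g\in\mathcal U$. Take $\delta$ as in (4), and fix an integer $L>2\delta^{-1}\sup_Bg$. For an integer $Q\ge2$ put
$$w=Q^{L+1},\qquad n_l=wQ^l\quad(0\le l\le L),\qquad M=n_L+w.$$
We work in the block $X_M$. For $l<L$ let $t_l=n_{l+1}-n_l$ and $N_l=t_l/\theta_M$. Then $N_l$ is an integer, $N_l\ge Q$, and
$$\frac{n_l+w}{t_l}\le\frac2{Q-1},\qquad t_l\le\frac{w^2}{Q}.$$
By (6),
$$\|T_i^{N_l}Y_{n_l}-Z^i_{n_{l+1}}\|\le\varepsilon\sqrt{\frac2{Q-1}}+\sqrt2\,\kappa\,Q^{-1/4}.$$
The function $g$ is Lipschitz on bounded sets, and (e) fails. So for large $Q$ we have $g(Z^i_{n_{l+1}})\le g(Y_{n_l})+\delta/2$ for both $i$ and all $l<L$. Now (4) gives
$$g(Y_{n_{l+1}})\le g(Y_{n_l})-\delta/2\qquad(0\le l<L).$$
Hence $g(Y_{n_L})<0$, a contradiction. The final assertions follow from Lemma 2.3(b) and Remark 2.2(i). □

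We next show that $\{\omega_n\}$ cannot be bounded.

**Theorem 3.3.** *(a) Let $E$ be uniformly convex, let $\mathcal S$ be any family of nonexpansive operators, and let $T$ be a Ritt operator commuting with every member of $\mathcal S$. Then some equivalent uniformly convex norm makes $T$ and all members of $\mathcal S$ nonexpansive.*

*(b) Finitely many commuting Ritt operators on a superreflexive space are all nonexpansive for one equivalent uniformly convex and uniformly smooth norm. They are all Bregman quasi nonexpansive for one admissible function.*

*Proof.* Put $K=\sup_{n\ge0}\|T^n\|$. By the Ritt condition there is $c>0$ with
$$\|T^m-T^n\|\le c\,\frac{m-n}n\qquad(1\le n\le m).\tag{7}$$

**Step 1.** We show that for every $\eta>0$ there is a number $F(\eta)$ with the following property. If $x\in B$ and
$$0\le a_1<b_1\le a_2<b_2\le\dots\le a_r<b_r,\qquad\|T^{a_k}x-T^{b_k}x\|\ge\eta\quad(k\le r),$$
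then $r\le F(\eta)$.

Suppose that $r$ can be arbitrarily large. After discarding the first pair, (7) gives $b_k\ge(1+\eta/c)a_k$. Keeping only every $s$-th pair, with $s$ depending on $\eta$ and $c$ alone, we obtain arbitrarily long systems with $a_{k+1}\ge(6c/\eta)b_k$.

Put $D_k=T^{a_k}-T^{b_k}$ and $z_j=T^{a_j}x$. By (7),
$$\|D_kz_j-D_kx\|\le\eta/3\quad(j<k),\qquad\|D_kz_j\|\le\eta/6\quad(j>k).$$
If $v\in\operatorname{conv}\{z_j:j<k\}$ and $v'\in\operatorname{conv}\{z_j:j>k\}$, it follows that $\|D_k(v-v')\|\ge\eta/2$. Hence $\|v-v'\|\ge\eta/(4K)$. Uniform convexity gives $\delta>0$, depending only on $E$, $K$ and $\eta$, such that
$$\left\|\tfrac{v+v'}2\right\|^2\le\max\{\|v\|^2,\|v'\|^2\}-\delta.$$
Start with the $2^h$ vectors $z_1,z_3,\dots,z_{2^{h+1}-1}$, average them in consecutive pairs, and repeat. Each of the $h$ rounds lowers the largest squared norm by at least $\delta$. Thus $h\delta\le K^2$, which is false for large $h$.

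**Step 2.** We define the norm. For integers $0\le n_1\le\dots\le n_N$, write $\mathbf n=(n_1,\dots,n_N)$ and set
$$p_{\mathbf n}(x)^2=\sum_{k<N}\|T^{n_k}x-T^{n_{k+1}}x\|^2+\|T^{n_N}x\|^2,\qquad V_N(x)=\sup_{\mathbf n}p_{\mathbf n}(x).$$
Each $V_N$ is a norm with $\|x\|\le V_N(x)\le2K\sqrt N\|x\|$. Shifting $\mathbf n$ by one shows that $V_N(Tx)\le V_N(x)$. Commutativity gives $V_N(Sx)\le V_N(x)$ for $S\in\mathcal S$. Hence all these operators are nonexpansive for the equivalent norm
$$|x|^2=\sum_{N\ge1}2^{-N}V_N(x)^2 .$$

We need two more estimates. Placing $0$ in front of $\mathbf n$ gives
$$V_{N+1}(x)^2\ge p_{\mathbf n}(x)^2+\|x-T^{n_1}x\|^2.\tag{8}$$
By Step 1, $\sup_BV_N^2\le N\eta^2+4K^2F(\eta)+K^2$ for every $\eta>0$. Therefore
$$\sup_BV_N^2=o(N).\tag{9}$$

**Step 3.** We prove that $|\cdot|$ is uniformly convex. Otherwise there are $\rho>0$ and $x_m,y_m\in B$ with
$$\|x_m-y_m\|\ge2\rho,\qquad\Delta[|\cdot|^2](x_m,y_m)\to0.$$
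By (9), choose $N_0$ with $2\sup_BV_{N_0+1}^2\le N_0\rho^2$. By telescoping, for each $m$ some $N\le N_0$ satisfies
$$(V_{N+1}^2-V_N^2)(x_m)+(V_{N+1}^2-V_N^2)(y_m)\le\rho^2.\tag{10}$$
Pass to a subsequence on which $N$ is constant. Let $z_m=(x_m+y_m)/2$, and choose $\mathbf n=\mathbf n(m)$ of length $N$ with $p_{\mathbf n}(z_m)^2\ge V_N(z_m)^2-1/m$. Since $\Delta[V_N^2](x_m,y_m)\to0$,
$$(V_N^2-p_{\mathbf n}^2)(x_m)+(V_N^2-p_{\mathbf n}^2)(y_m)+\Delta[p_{\mathbf n}^2](x_m,y_m)\to0 .$$
All three terms are nonnegative, so each tends to $0$.

From the third term and the uniform convexity of $E$, each of the $N$ vectors
$$(T^{n_k}-T^{n_{k+1}})(x_m-y_m)\quad(k<N),\qquad T^{n_N}(x_m-y_m)$$
tends to $0$. So does their sum $T^{n_1}(x_m-y_m)$. From the first two terms, (8) and (10),
$$\|x_m-T^{n_1}x_m\|^2+\|y_m-T^{n_1}y_m\|^2\le\rho^2+o(1).$$
Thus $\limsup_m\|x_m-y_m\|\le\sqrt2\rho$, a contradiction. This proves (a).

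**Step 4.** The Ritt condition is preserved by equivalent renorming and by taking adjoints. Start with a uniformly convex norm and apply (a) to the operators one at a time, with $\mathcal S$ consisting of those already treated. Do the same for the adjoints. Lemmas 2.4 and 2.5 now give (b). □

**Theorem 3.4.** *Let $\mathcal S$ be a bounded commutative semigroup of operators on a separable reflexive space $E$. Then all its members are nonexpansive for one equivalent locally uniformly convex and Fréchet differentiable norm.*

*Proof.* Let $\mathcal K$ be the convex hull of $\{\pm S:S\in\mathcal S\cup\{I\}\}$. It is again a bounded commutative semigroup. Passing to the norm $\sup_{U\in\mathcal K}\|Ux\|$, we may assume that its members are nonexpansive. Fix $x\in E$, and let $K_x$ be the closure of $\mathcal Kx$. This set is convex, symmetric, weakly compact and invariant under $\mathcal K$.

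**Step 1.** We show that for random elements $U_n$ of $\mathcal K$, each taking finitely many values,
$$\|\mathbb EU_nx-x\|\to0\quad\Longrightarrow\quad\mathbb E\|U_nx-x\|\to0.\tag{11}$$
By commutativity and density, the hypothesis gives $\mathbb EU_ny\to y$ for all $y\in K_x$. Let $y\in K_x$ be strongly exposed by $\xi$. The nonnegative variables $\langle y-U_ny,\xi\rangle$ tend to $0$ in mean. Hence $\|U_ny-y\|\to0$ in probability and, being bounded, in mean.

The vectors $y$ with $\mathbb E\|U_ny-y\|\to0$ form a closed subspace. By Remark 2.2(iv) it contains $K_x$, and hence $x$.

**Step 2.** Given $\eta>0$, we construct a norm adapted to $x$ and $\eta$. Let
$$A=\left\{\tfrac12(Ux+Vx):\ U,V\in\mathcal K,\ \|Ux-x\|+\|Vx-x\|\ge2\eta\right\}.$$
By (11), $x$ is outside the closed convex hull of $A$. Choose $\xi\in E^*$ and $\alpha<\langle x,\xi\rangle$ with $\xi\le\alpha$ on $A$.

Define the seminorm $q(y)=\sup_{U\in\mathcal K}\langle Uy,\xi\rangle$, and let $r_j$ be the Minkowski functional of $K_x+j^{-1}B$. For sufficiently small $c_j>0$,
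$$p^2=q^2+\sum_{j\ge1}c_jr_j^2$$
defines an equivalent norm for which all members of $\mathcal K$ are nonexpansive.

Suppose that $\Delta[p^2](x,y_n)\to0$. By (2), $r_j(y_n)\to r_j(x)\le1$ for every $j$. So $\operatorname{dist}(y_n,K_x)\to0$, and there are $V_n\in\mathcal K$ with $y_n-V_nx\to0$. Again by (2),
$$q\left(\tfrac12(x+V_nx)\right)\to q(x)>\alpha.$$
For large $n$ there is therefore $U_n\in\mathcal K$ with $\frac12(U_nx+U_nV_nx)\notin A$. By commutativity,
$$\|V_nx-x\|\le\|V_n(x-U_nx)\|+\|U_nV_nx-x\|<2\eta .$$
Hence $\limsup_n\|y_n-x\|\le2\eta$.

**Step 3.** By Step 2 there is $\delta>0$ such that $\Delta[p^2](x,y)<\delta$ implies $\|x-y\|<3\eta$. For $x'$ near $x$, the inequality $\Delta[p^2](x',y)<\delta/2$ confines $y$ to a fixed bounded set, and $p^2$ is Lipschitz on bounded sets. So for all $x'$ in some neighbourhood of $x$,
$$\Delta[p^2](x',y)<\delta/2\quad\Longrightarrow\quad\|x'-y\|<4\eta .$$
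For each $\eta=1/k$, countably many such neighbourhoods cover $E$. Add the squares of all the corresponding norms, with sufficiently small positive weights. The sum is the square of an equivalent locally uniformly convex norm for which all members of $\mathcal S$ are nonexpansive.

Apply the same construction to the adjoints on $E^*$, and use Lemma 2.4. □

**Remark 3.5.** These results relate to earlier work as follows.

– The example of [16] excludes common Hilbert norms. Theorem 3.1 excludes all equivalent uniformly convex norms, even when nonexpansiveness is required only asymptotically and at each point separately.

– Theorem 3.3 needs neither the $H^\infty$ calculus of [2] nor the Hilbert space and similarity assumptions of [3]. Theorem 3.2 shows that the rate $1/n$ is also optimal in the joint similarity theorem of [3].

– Some of the tools are classical. Step 1 of Theorem 3.3 ends with a separation argument in the style of James [11], and bounds on the number of fluctuations of ergodic averages appear in [5]. Step 1 of Theorem 3.4 adapts an idea used to compare weak and strong operator topologies on bounded groups [14]. For the general passage from slices to locally uniformly convex norms see [15], and for norms invariant under isometries see [13].

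– The step size condition in [1] also involves a strong convexity constant of $f$. Our negative results hold without that requirement, and our positive results do not provide it.

## 4. Two examples

The following examples show that the positive results need their assumptions on the family.

**Example 4.1.** On $\mathbb R^2$ let $P_\pm(a,b)=(a,\pm a)$. These projections are Ritt operators and form a two-element semigroup, but they do not commute. If both are nonexpansive for a norm, then $(1,1)$ and $(1,-1)$ are no longer than their midpoint $(1,0)$. So the norm is not strictly convex, and commutativity cannot be dropped from Theorems 3.3(b) and 3.4. Formula (3) says that high powers of the commuting operators $S_1,S_2$ imitate such a pair.

**Example 4.2.** In Theorem 3.2, let $T_{i,M}$ equal $T_i$ on the block $X_M$ and $0$ on the other blocks. These operators commute and generate a bounded semigroup. Each is a Ritt operator, since its powers decay geometrically. Step 3 of that proof uses one block at a time, so no equivalent uniformly convex norm makes them all nonexpansive. Hence Theorem 3.3(b) fails for countable families.

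## 5. Corollaries

The first corollary states the threshold.

**Corollary 5.1.** *Let $r_n>0$, with $\{nr_n\}$ nondecreasing. Consider power bounded operators $S$ with $\|S^{n+1}-S^n\|\le r_n$ for all $n\ge1$. The following are equivalent:*

*(i) $r_n=O(1/n)$;*

*(ii) every finite commuting family of such operators on a superreflexive space is Bregman quasi nonexpansive for a common admissible function;*

*(iii) every commuting pair of such operators on $\ell_2$ is Bregman quasi asymptotically nonexpansive for a common admissible function.*

*Proof.* Theorem 3.3 shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, Theorem 3.2 with $\omega_n=nr_n$ shows that (iii) fails. □

The second corollary concerns the fixed point problem alone. It shows that the weaker convexity of Theorem 3.4 suffices for an inertial version of the shrinking projection method of [17], with one cut for each map. In particular, it applies to the pairs of Theorems 3.1 and 3.2.

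**Corollary 5.2.** *Let $S_1,\dots,S_m$ be commuting power bounded operators on a separable reflexive space $E$, and let $\Omega=\bigcap_iFix(S_i)$. They are Bregman quasi nonexpansive for the square $f$ of an equivalent locally uniformly convex, Fréchet differentiable norm. Write $\operatorname{Proj}^f_Cx$ for the minimizer of $D_f(\cdot,x)$ over $C$. For bounded $\{\alpha_n\}$ and $x_0,x_1\in C_1=E$, the sequence defined by*
$$\begin{cases}w_n=x_n+\alpha_n(x_n-x_{n-1}),\\ C_{n+1}=\{u\in C_n:\ D_f(u,S_i^nw_n)\le D_f(u,w_n),\ i=1,\dots,m\},\\ x_{n+1}=\operatorname{Proj}^f_{C_{n+1}}x_0\end{cases}$$
*converges strongly to $\operatorname{Proj}^f_\Omega x_0$.*

*Proof.* Theorem 3.4 and Lemma 2.5 provide $f$. The sets $C_n$ are closed and convex and contain $\Omega$. Put $C_\infty=\bigcap_nC_n$ and $x^*=\operatorname{Proj}^f_{C_\infty}x_0$.

For $n\ge2$ we have $D_f(x_n,x_0)\le D_f(x^*,x_0)$. So $\{x_n\}$ is bounded, and its weak cluster points lie in $C_\infty$. Weak lower semicontinuity and uniqueness of the minimizer give $x_n\rightharpoonup x^*$ and $f(x_n)\to f(x^*)$. Hence $\Delta[f](x^*,x_n)\to0$, so $x_n\to x^*$ and $w_n\to x^*$.

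Since $x^*\in C_{n+1}$, (1) yields
$$\Delta[f](x^*,S_i^nw_n)\le D_f(x^*,S_i^nw_n)\le D_f(x^*,w_n)\to0 .$$
Thus $S_i^nw_n\to x^*$. Power boundedness gives $S_i^nx^*\to x^*$, and so $S_ix^*=x^*$. As $x^*\in\Omega\subset C_\infty$, we conclude that $x^*=\operatorname{Proj}^f_\Omega x_0$. □
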